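# A Faster Approximation Scheme for Lot-sizing with Supplier Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-item lot-sizing over $t$ periods with $n$ suppliers. Production and supply are capacitated and have fixed and variable costs, holding costs are linear, and there is no backlogging. We give a deterministic fully polynomial time approximation scheme with running time $\tilde O(nt/\epsilon^{4/3}+n^{3/8}t/\epsilon^{7/4})$. This is nearly linear in the input size and subquadratic in $1/\epsilon$. With one supplier, which is the classical capacitated lot-sizing problem, the running time is $\tilde O(t/\epsilon^{4/3})$.

## 1 Introduction

Without capacities, single-item lot-sizing is solved by the dynamic program of Wagner and Whitin (1958). With time-varying capacities it is NP-hard, Florian *et al.* (1980). It is then natural to ask how quickly a nearly optimal plan can be found.

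We address this question for the lot-sizing problem with supplier selection (LSSS) of Klabjan (2008). With periods $T=\{1,\dots,t\}$ and suppliers $N=\{1,\dots,n\}$, the problem reads

$$Z^*=\min\sum_{i\in T}\Big(h_is_i+fp_i\,y_i+\sum_{j\in N}\big((p_i+c_{ji})w_{ji}+fs_{ji}\,z_{ji}\big)\Big)$$

$$\begin{aligned}
s_{i-1}+x_i&=d_i+s_i && i\in T\\
x_i=\textstyle\sum_{j\in N}w_{ji}&\le C_iy_i && i\in T\\
w_{ji}&\le K_{ji}z_{ji} && i\in T,\ j\in N\\
s_0=s_t=0,\quad w,s&\ge0,\quad y,z\text{ binary.}
\end{aligned}$$

Period $i$ has demand $d_i$, lot size $x_i$, and closing stock $s_i$, held at unit cost $h_i$. Production has set-up cost $fp_i$, unit cost $p_i$, and capacity $C_i$. Supplier $j$ delivers $w_{ji}$ units and has set-up cost $fs_{ji}$, unit cost $c_{ji}$, and capacity $K_{ji}$. The data are nonnegative integers and the instance is assumed feasible. Fixing the binary variables leaves a network flow problem, so we consider only integer quantities.

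Klabjan (2008) gives a fully polynomial time approximation scheme (FPTAS) for LSSS. The bounds in that paper amount to a running time of order $n^4t^{11}/\epsilon^5$, times logarithms of the data. We prove the following.

**Theorem 1.** *For $0<\epsilon\le1$, a solution of LSSS with cost at most $(1+\epsilon)Z^*$ can be found deterministically*

*(a) in time $\tilde O\big(nt/\epsilon^{4/3}+n^{3/8}t/\epsilon^{7/4}\big)$ for every instance;*

*(b) in time $\tilde O\big((nt/\epsilon)\min\{\sqrt{nt},\,\epsilon^{-1/3}\}\big)$ if $n=1$, or if production is uncapacitated and has no set-up costs.*

Time is the number of comparisons and arithmetic operations, including integer division. The notation $\tilde O$ hides powers of $\log(nt/\epsilon)$ only, so the bounds do not depend on the magnitude of the data.

For one supplier, approximation schemes are due to Van Hoesel and Wagelmans (2001), Chubanov *et al.* (2006), and Ng *et al.* (2010). Halman *et al.* (2014) and Alon and Halman (2022) treat monotone dynamic programs in general. These methods allow more general cost functions than ours. They divide the permitted error among the $t$ periods, which leads to bounds of order at least $t^2/\epsilon$. We know of no published FPTAS that is subquadratic in $t$, even for $n=1$.

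Much more is known about the knapsack problem, whose covering form is a one-period case of LSSS. Chen *et al.* (2024) and Mao (2024) approximate it in time $\tilde O(n+1/\epsilon^2)$, and Chen *et al.* (2026) replace the exponent 2 by that of $(\min,+)$-convolution. Chan (2018) obtains $\tilde O(n^{3/2}/\epsilon)$ with randomization, and also $\tilde O(n/\epsilon^{4/3}+1/\epsilon^2)$. Our Lemmas 1–3 adapt his grouping of items by approximate common divisors and his tree merging, with a greedy choice of divisors as in Jin (2019). The exponent $4/3$ comes from there. Indexing states by budgets, and obtaining a first bound from a cost threshold, follow Van Hoesel and Wagelmans (2001).

Our main new step carries such bounds over to many periods. Suppose that the stock entering an interval costs much more than is spent within the interval. We show that the constraints $s_i\ge0$ can then be dropped there, and that any resulting infeasibility can be repaired. The periods of the interval may thus be processed in any order. A second new step, Lemma 4, handles the production capacity shared by the suppliers.

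Section 2 treats sourcing problems. Section 3 presents the FPTAS.

## 2 Algorithms for the Sourcing Problem

We replace infinite capacities by the total demand and assume $C_i\le\sum_jK_{ji}$. A *decision* in period $i$ is an integer vector $(w_{ji})_{j\in N}$ satisfying all capacities. We write $x_i$ for its lot size and $\pi_i$ for its production and sourcing cost. The lot size of a decision can be lowered without raising its cost. The binary variables play no further role, and we reuse the letters $y$ and $z$.

Let $\mathcal S$ be a set of *solutions*, each with a cost and an integer quantity. Where needed, a solution also has a *weight*, which is at least the absolute value of its cost. Unless stated otherwise, the weight is the cost. A solution of $\mathcal S_1+\mathcal S_2$ consists of one solution from each set, with costs, quantities, and weights added.

**Definition 1.** *A table $F$ is a finite set of pairs $(z,y)$ with label $z$ and integer quantity $y$. We put*
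$$F(y)=\min\{z:(z,y')\in F,\ y'\ge y\},$$
*where $\min\emptyset=\infty$. The table is valid for $\mathcal S$ if each pair $(z,y)$ has a witness in $\mathcal S$ with cost at most $z$ and quantity at least $y$. It covers a solution of cost $c$ and quantity $y$ with error $e$ if $F(y)\le c+e$. An $(R,\eta)$-table is a valid table that covers every solution of weight at most $R$ with error $\eta R$. We call $R$ its radius.*

A table is itself a set of solutions, with labels as costs. Witnesses are stored through back pointers.

For $\lambda\ge0$, to *sample* $F(y)+\lambda y$ at a set of levels is to form, for each level $z$, the pair $(z,y)$ with the largest integer $y$ such that $F(y)+\lambda y\le z$, if there is one. The function is nondecreasing and has at most $|F|$ linear pieces. Sampling therefore takes time nearly linear in $|F|$ and the number of levels.

Throughout, $1/\eta$ is a sufficiently large integer. Dividing $\eta$ by a polylogarithmic factor changes none of our time bounds. To construct an $(R,\eta)$-table it thus suffices to achieve error $\tilde O(\eta)R$.

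**Lemma 1.** *Let $r,M$ be positive integers and $g_1,\dots,g_k\in[4r,M]$. In time $\tilde O(M+kM/r)$ these numbers can be split into $O(r\log 2k)$ groups, each with a mesh $\delta\in[r,2r]$ such that $\delta\lceil g/\delta\rceil\le g+1$ for every $g$ in the group.*

*Proof.* The candidate meshes are $\delta_i=4rM/i$ for integers $i\in[2M,4M]$. Fix $g$ and let $\ell=g/(2r)\ge2$. The values $g/\delta_i$ run through $[\ell,2\ell]$ in steps of $g/(4rM)$. Say that $i$ *suits* $g$ if $g/\delta_i\in[z-1/(2r),z]$ for an integer $z$. In that case $\delta_i\lceil g/\delta_i\rceil\le g+1$.

At least $\ell-3/2\ge\ell/4$ of these intervals lie inside $[\ell,2\ell]$, and each of them contains at least $\lfloor 2M/g\rfloor\ge M/g$ values. Hence at least $M/(8r)$ candidates suit $g$. The same count shows that $O(M/r)$ candidates do, and we can list them interval by interval.

There are at most $3M$ candidates. For any subset of the numbers, some candidate therefore suits a fraction $1/(24r)$ of the subset. We repeatedly take the candidate that suits the most remaining numbers, keeping the counts in a heap. This gives the stated bounds. □

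An *item* has a fixed charge $f\ge0$, a unit cost $c\ge0$, and a capacity $K\ge1$. Its solutions are $x=0$ at cost $0$, and $x\in\{1,\dots,K\}$ at cost $f+cx$. Its *full cost* is $g=f+cK$. Items of capacity zero are ignored.

**Lemma 2.** *Let $F$ have nonnegative labels. An $(R,\eta)$-table for the sum of $F$ and $k$ items can be computed in time $\tilde O(|F|+k^{3/2}/\eta)$.*

*Proof.* Let $r=\lceil\sqrt k\rceil$. Scale the costs so that $R=M=\lceil c_0k\log(2k)/\eta\rceil$, where $c_0$ is a large constant. Consider a solution of cost at most $M$. If two items are partly used, we move units to the one with the smaller unit cost until one of them is empty or full. We may thus assume that at most one item is partly used.

Call an item small if $g<4r$. Sort the small items by nondecreasing $g/K$ and cut the list into bundles, closing a bundle once its full cost reaches $4r$. Raise the cost of the last bundle to $4r$ if necessary. Each bundle becomes an item with unit cost zero and fixed charge in $[4r,8r]$.

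If the partly used item is small, fill it, at extra cost at most $4r$. Let $\gamma$ be the cost of the small items now used. Replace them by the shortest initial segment of bundles that costs more than $\gamma$, or by all bundles if there is no such segment. By the sorting, the quantity does not decrease. The cost increases by at most $8r$.

Apply Lemma 1 to the items with $g\le M$. The other items are not used in full by our solution, and they form one more group with mesh $r$. We process the groups in turn, starting from $F$. For a group with mesh $\delta$, let $X[e]$ be the largest quantity in the current table with label at most $e\delta$, for $0\le e\delta\le2M$. Missing entries equal $-\infty$. An item is added by the recursion

$$X'[e]=\max\Big\{X[e],\ X[e-\lceil g/\delta\rceil]+K,\ \max_{a:\,f\le a\delta<g}\big(X[e-a]+\lfloor (a\delta-f)/c\rfloor\big)\Big\}.$$

This preserves validity. The last term is absent if $c=0$. Otherwise it is obtained from a sliding window maximum of the sequence $X[e']-e'\delta/c$. Each item thus takes time $O(M/r)$, and $kM/r=\tilde O(k^{3/2}/\eta)$.

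Our solution loses at most $12r$ through bundling, $2r$ at the start of each group, $1$ for each full item, and $2r$ for the partly used item. The total is $O(k\log2k)$, which is at most $\eta M$ for large $c_0$. In particular, its labels stay below $2M$. □

The next lemma allows costs of either sign.

**Lemma 3.** *Suppose that each of $\mathcal S_1,\dots,\mathcal S_r$ is given with $(R',\eta)$-tables for $R'=R,R/2,\dots,R/2^{\lceil\log_2r\rceil}$, and that $\eta(2+8\lceil\log_2r\rceil)\le1$. Then an $(R,O(\eta\log2r))$-table for their sum can be computed in time $\tilde O(r/\eta^2)$, plus time nearly linear in the size of the given tables.*

*Proof.* Add $R/r$ to the weight of every solution of every $\mathcal S_i$, and call the result the padded weight. The union of the tables of $\mathcal S_i$ covers each solution of weight at most $R$ with error $2\eta$ times its padded weight.

We merge along a balanced binary tree. At a node, for each $R'=2^lR/r\le8R$ with $l\ge0$, sample the tables of both children at the multiples of $\eta R'$ in $[-R',R']$. For each sum of two levels keep the largest sum of quantities. This is a $(\max,+)$-convolution of length $O(1/\eta)$. The table of the node is the union over $R'$.

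We claim that a node of height $h$ covers a solution of weight at most $R$ and padded weight $\omega$ with error $(2+8h)\eta\omega$. Since $R/r\le\omega\le2R$, some $R'$ lies in $[2\omega,4\omega)$. The inductive bounds for both children lie in $[-R',R']$. Sampling therefore adds at most $2\eta R'\le8\eta\omega$. The claim at the root gives the lemma. □

**Proposition 1.** *The table in Lemma 2 can be computed in time $\tilde O\big(|F|+(k/\eta)\min\{\sqrt k,\eta^{-1/3}\}\big)$.*

*Proof.* For $k\le\eta^{-2/3}$ this is Lemma 2. Otherwise split the items into $O(k\eta^{2/3})$ sets of at most $\eta^{-2/3}$ items. Lemma 2 gives all the required tables for one set in time $\tilde O(1/\eta^2)$. Lemma 3 combines these sets and $F$. □

The suppliers of a period cannot be added to a table as independent items, because the table does not record how much production capacity has been used. We resolve this by handling labels in narrow windows. Let

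$$\nu=\min\big\{\lceil n^{3/4}\eta^{-1/2}\rceil,\ 1/\eta\big\}.$$

**Lemma 4.** *Let $\mathcal D$ be the set of decisions in period $i$ with lot size at most a given integer $\bar u\in[0,C_i]$. Let $m\ge1$ be an integer, and let the labels of $F$ lie in an interval of length $O(R)$. In time $\tilde O(|F|+n/\eta^{4/3}+m\nu/\eta)$ we can compute a valid table for $F+\mathcal D$ that covers each solution whose decision costs $\pi\le R$ with error $8\eta(\pi+R/m)$.*

*Proof.* We include $F$ itself, which accounts for lot size zero. For each $b=2^lR/m\le2R$ with $l\ge0$, let $\delta=\eta b$. It suffices to cover, with error $4\delta$, the solutions whose decision has positive lot size and cost $\pi\le b$.

Round the labels of $F$ up to multiples of $\delta$ and keep the best pair for each label. This loses $\delta$ and leaves $O(m/\eta)$ consecutive label values.

Regard the suppliers as items with unit costs $p_i+c_{ji}$. Let $\mathcal S$ be their sum, with $fp_i$ added to every cost and with no bound on the total quantity. By Proposition 1 and rounding, we obtain a valid table $A$ for $\mathcal S$ whose labels are multiples of $\delta$ and which covers all solutions of cost at most $b$ with error $2\delta$. Put

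$$\theta=\min\{b,\ A(\bar u)-3\delta\}.$$

Every solution of $\mathcal S$ with cost at most $\theta$ has quantity below $\bar u$. Indeed, otherwise $A(\bar u)\le\theta+2\delta<A(\bar u)$. We use two constructions.

*Case 1: $\pi>\theta-(\nu+1)\delta$.* Sample $A$ at the $\nu+5$ multiples of $\delta$ in $[\theta-(\nu+1)\delta,\theta+3\delta]$, and cap the quantities at $\bar u$. Add each resulting pair to each pair of $F$. These sums are valid, since lot sizes can be lowered. For a decision with lot size $x\le\bar u$ we have

$$A(x)\le\min\{\pi+2\delta,A(\bar u)\}\le\theta+3\delta.$$

Hence the level $\min\{\theta+3\delta,\ \delta\lceil\pi/\delta\rceil+2\delta\}$ covers the decision with error $3\delta$. The time is $O(m\nu/\eta)$.

*Case 2: $\pi\le\theta-(\nu+1)\delta$.* This cannot occur if $\nu=1/\eta$, so we may assume $n^{3/2}/\eta\le\nu^2$. Split the labels of $F$ into windows $[z_0,z_0+\nu\delta)$. For each window, subtract $z_0$ from its labels and apply Lemma 2, with radius $b$, to its pairs and the $n$ items. Add $z_0+fp_i$ to the resulting labels, and keep those not exceeding $z_0+\theta$.

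The witness of a retained pair uses a solution of $\mathcal S$ with cost at most $\theta$, so it respects $\bar u$. Conversely, $\nu\delta+\pi+\delta\le\theta\le b$. The solution under consideration is therefore covered with error $\delta$ by a retained pair. There are $O(m/(\eta\nu))$ windows, each taking time $\tilde O(\nu^2)$. □

## 3 A Fully Polynomial Time Approximation Scheme

We first build the scheme from two subroutines, one for short intervals of periods and one for long intervals. We then derive both subroutines from Section 2.

### 3.1 A Scheme Based on Two Subroutines

Let $I=\{a+1,\dots,b\}\subseteq T$, and put

$$d_I=\sum_{j\in I}d_j,\qquad H=\sum_{j\in I}h_j,\qquad\lambda_j=\sum_{a<i<j}h_i.$$

A *plan* on $I$ consists of an initial stock $s_a\ge0$ and one decision per period, such that all stocks $s_j=s_{j-1}+x_j-d_j$ are nonnegative. Its cost is $c=\sum_{j\in I}(\pi_j+h_js_j)$.

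Let $F$ be a table with nonnegative labels and quantities, which prices the initial stock. The *value* of the plan is $F(s_a)+c$. A table is *valid for $(I,F)$* if it is valid for the set of plans, with value as cost and $s_b$ as quantity. Let $\Phi(v)$ be the least value of a plan with final stock $v$.

If $s_b>0$, we can lower the last positive lot by one unit, or lower $s_a$ if there is no such lot. Every affected stock was at least $s_b$, so the result is again a plan. Thus *the final stock can be lowered without raising the value*. In particular, $\Phi$ is nondecreasing. Moreover, a valid table $G$ with $G(v)<\infty$ yields a plan with final stock exactly $v$ and value at most $G(v)$.

We assume the following for an integer $m\ge1$ and a number $\kappa\ge n+1/\eta$. In both assumptions the input table has size $\tilde O(1/\eta)$, the running time is $\tilde O(\kappa|I|)$, and a witness can be traced in time $\tilde O(n|I|)$.

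**Assumption A1.** *If $|I|\le m$, then for any $F$ and $R>0$ we can compute a valid table for $(I,F)$ that covers every plan of value at most $F(0)+R$ with error $\eta R$.*

**Assumption A2.** *Let $|I|>m$, let $\hat F$ have nonnegative labels, and let $0\le x_j^0\le\bar u_j\le C_j$ be integers. Let $\mathcal D_j$ be the set of decisions in period $j$ with $x_j\le\bar u_j$, where a decision has quantity $x_j$,*

$$\text{cost }\ q_j=\pi_j+\lambda_j(x_j^0-x_j),\qquad\text{and weight }\ \pi_j+\lambda_j|x_j^0-x_j|.$$

*For any $R>0$ we can compute a valid table for $\hat F+\sum_{j\in I}\mathcal D_j$. It is an $(R,\eta)$-table whenever $\sum_{j\in I}\min_{\mathcal D_j}q_j\ge-R$.*

The problem in Assumption A2 has no inventory constraints.

#### 3.1.1 The Dynamic Program

Let $0<\tau\le B$ be fixed later, and let $\mathcal R=\{2^l\tau:l\ge0,\ 2^l\tau\le2B\}$. The procedure Advance$(I,F)$ returns a table $G$. If $F$ is empty, so is $G$. Otherwise we proceed as follows.

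**Step 1)** If $|I|\le m$, let $G'$ be the union over $R\in\mathcal R$ of the tables from Assumption A1, and go to Step 3. Otherwise split $I$ into consecutive halves $I_1,I_2$. Compute $F_1=\text{Advance}(I_1,F)$ and $G'=\text{Advance}(I_2,F_1)$.

**Step 2)** For every $R\in\mathcal R$ with $G'(0)\le F(0)+R/8$, let $v^0$ be the largest integer with $G'(v^0)\le F(0)+R/8$. Trace a *reference plan* $(x^0,s^0)$ with final stock $v^0$ and value at most $F(0)+R/8$. Set

$$\sigma=\lfloor R/(16H)\rfloor,\quad\bar u_j=\min\{C_j,x_j^0+\sigma\},\quad H^0=\sum_{j\in I}h_js_j^0,\quad\theta=F(0)+R.$$

If $H=0$, read $\sigma=\infty$ and $\sigma H=0$. Obtain $\hat F$ from $F$ by replacing each label $z$ with $\max\{z-\theta,0\}$. Let $Q$ be the table from Assumption A2 with radius $2R$. For $v^0<v\le v^0+\sigma$ define

$$G_R(v)=\theta+\max\{0,\ Q(v+d_I)+H^0+(v-v^0)H\}.$$

**Step 3)** For each level $z=G'(0)+k\eta R\le B$, where $R\in\mathcal R$ and $k=0,\dots,1/\eta$, find the largest $v$ at which $G'$ or one of the functions from Step 2 is at most $z$. Put $(z,v)$ into $G$.

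The definition of $G_R$ rests on an identity. Given decisions and $v=v^0+y$, define stocks backwards by $s_i=v-\sum_{j=i+1}^b(x_j-d_j)$. Then

$$s_i-s_i^0=y-\sum_{j=i+1}^b(x_j-x_j^0)\qquad(a\le i\le b).\tag{1}$$

Multiplying by $h_i$ and summing over $i\in I$ gives

$$\sum_{j\in I}(\pi_j+h_js_j)=\sum_{j\in I}q_j+H^0+yH.\tag{2}$$

These stocks may be negative. The next two claims show that $G_R$ nevertheless reports only attainable values. We call $x_j-x_j^0$ the *surplus* of a decision.

**Claim 1.** *Let $v=v^0+y$ with $1\le y\le\sigma$. Suppose that decisions in periods $J\subseteq I$ have positive surpluses with sum at least $y$. Then we can construct a plan with final stock $v$ and value at most $F(0)+R/8+\sum_{j\in J}\pi_j+yH$.*

*Proof.* Lower these decisions, keeping their surpluses nonnegative, until the total surplus is $y$. Substitute them into the reference plan. Each stock rises by an amount in $[0,y]$, and the last one rises by $y$. □

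**Claim 2.** *If $G_R(v)<\infty$, then we can construct a plan with final stock $v$ and value at most $G_R(v)$.*

*Proof.* Let $y=v-v^0$. A witness for $Q(v+d_I)$ consists of a pair $(z,u)\in F$ and decisions with

$$u+\sum_jx_j\ge v+d_I,\qquad\max\{z-\theta,0\}+\sum_jq_j\le Q(v+d_I).$$

Suppose first that $\sum_j(x_j-x_j^0)^+\le y$. By (1), the backward stocks satisfy $s_i\ge s_i^0\ge0$. Also $s_a\le u$, so $F(s_a)\le z$. By (2), this plan has value at most $G_R(v)$.

Otherwise list the periods with positive surplus, putting those with $q_j<0$ first. Every period with $q_j<0$ is on the list. Let $J$ be the shortest initial segment with total surplus at least $y$. This total is at most $2\sigma$. Either all terms $q_j$ with $j\in J$ are negative, or $J$ contains all negative terms. In both cases $\sum_Jq_j\le\max\{0,\sum_Iq_j\}$. Since $\lambda_j\le H$ and $2\sigma H\le R/8$,

$$\sum_{j\in J}\pi_j\le\max\Big\{0,\sum_{j\in I}q_j\Big\}+R/8.$$

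Claim 1 gives a plan of value at most $F(0)+R/4+\max\{0,\sum_Iq_j\}+yH$. If $\sum_Iq_j\le0$, this is at most $\theta$. Otherwise it is at most $\theta+Q(v+d_I)+yH$. In either case it is at most $G_R(v)$. □

Plans on $I_1$ and $I_2$ can be concatenated. By induction and Claim 2, both $G'$ and $G$ are therefore valid for $(I,F)$. In particular, $G'(0)\ge F(0)$. Step 3 ensures that $\min\{G(0),B\}=\min\{G'(0),B\}$.

We now bound the error. A call with $|I|\le m$ has height $0$. Any other call has height one more than the larger height of its two subcalls. Let

$$\alpha=6\eta,\qquad\beta_\ell=1040(\ell+1)\eta,$$

and assume that $\beta_\ell\le1/4$ for every height that occurs.

**Proposition 2.** *Consider a call of height $\ell$ with $F(0)\le B$, and a plan with initial stock $u$, final stock $v$, and cost $c$. Let*

$$E=F(u)-F(0),\qquad W_0=\min\{G(0),B\}-F(0)+\tau|I|,\qquad W=c+W_0.$$

*Then*

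$$G(v)\le F(u)+c+\alpha E+\beta_\ell W,\tag{3}$$

*provided that the right-hand side is at most $B$.*

*Proof.* We start with the effect of Step 3. Suppose that $G'(v)$ or some $G_R(v)$ equals $z'\le F(u)+c+\Delta$, where $0\le\Delta\le E+W$ and $z'\le B$. We have $z'\ge G'(0)$. The least element of $\mathcal R$ that is at least $z'-G'(0)$ is at most $2(E+c+\Delta)+\tau\le4(E+W)$. Hence

$$G(v)\le F(u)+c+\Delta+4\eta(E+W),\tag{4}$$

provided that this bound is at most $B$.

Let $\ell=0$. The least $R\in\mathcal R$ with $R\ge E+c$ is at most $2(E+W)$. Assumption A1 gives $\Delta=2\eta(E+W)$, and (4) implies (3).

Let $\ell\ge1$ and $\beta=\beta_{\ell-1}$. We first show that every plan on $I$ satisfies

$$G'(v)\le F(u)+c+3\alpha E+(\beta+2\alpha)W,\tag{5}$$

provided that this bound is at most $B$. Let $u_1$ be the stock between the halves, and let $c_k,W_k$ refer to the part on $I_k$. Since $F_1(0)\le G'(0)$, we have $W_1\le W$. Induction gives

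$$F_1(u_1)\le F(u)+c_1+\alpha E+\beta W_1\le B.$$

It follows that $W=W_1+W_2$ and $F_1(u_1)-F_1(0)\le2E+2W$. Induction on the second half now gives (5).

We have $3\alpha\le1$ and $\beta+2\alpha\le1$. Applying (5) to a plan attaining $\Phi(v')$ shows that

$$\Phi(v')\le F(0)+Y\quad\Longrightarrow\quad G'(v')\le F(0)+2Y+W_0,\tag{6}$$

provided that the last expression is at most $B$. We return to the given plan.

*Case 1: $E<64W$.* By (4) and (5), the error is at most

$$22\eta E+(\beta+16\eta)W\le\alpha E+(\beta+1040\eta)W.$$

This is (3).

*Case 2: $E\ge64W$.* Since $W_0<E\le B-F(0)$, we have $G'(0)<B$, and so $G'(0)\le F(0)+W_0$. As $\tau\le E\le B$, there is an $R\in\mathcal R$ with $R\le E<2R$. Then $W\le R/32$, so Step 2 is carried out for this $R$. Also $F(0)+R\le F(u)\le B$, so (6) applies whenever $2Y+W_0\le R$.

If $\Phi(v)\le F(0)+3R/8$, then (6) gives $G'(v)\le F(0)+R\le F(u)$. In this case (4) with $\Delta=0$ finishes the proof. We therefore assume

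$$\Phi(v)>F(0)+3R/8.\tag{7}$$

In particular, $y=v-v^0\ge1$.

We next show that $y\le\sigma$. Let $\mu=\min_{a\le i\le b}s_i$ be attained at index $k$. From $\mu H\le c\le R/32$ we get $\mu\le\sigma$. Take a plan attaining $\Phi(0)$, cut it at $k$, and lower its stock there to zero. Continue with the decisions of the given plan, whose stocks are then reduced by $\mu$. This shows that

$$\Phi(v-\mu)\le G'(0)+c\le F(0)+W.$$

By (6), $G'(v-\mu)\le F(0)+3W\le F(0)+R/8$. Hence $v-\mu\le v^0$ and $y\le\sigma$.

By (7), Claim 1, and $yH\le R/16$, *any decisions with positive surpluses summing to at least $y$ have $\sum\pi_j>3R/16$*. This has two consequences.

First, the given plan has $\sum_j(x_j-x_j^0)^+<y$, because $c\le R/32$. Its decisions therefore belong to the sets $\mathcal D_j$. By (2), their total weight is

$$\sum_jq_j+2\sum_j\lambda_j(x_j-x_j^0)^+\le c+2\sigma H\le R.$$

Second, choose a minimizer of $q_j$ in each $\mathcal D_j$ whose minimum is negative. Each such decision has surplus in $[1,\sigma]$, and its $\pi_j$ is less than $H$ times its surplus. If these surpluses summed to at least $y$, a minimal subset with this property would have $\sum\pi_j\le2\sigma H\le R/8$, which is impossible. Thus $\sum_j\min_{\mathcal D_j}q_j\ge-yH\ge-2R$.

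It follows that $Q$ is a $(2R,\eta)$-table. Since $\hat F(u)=E-R<R$ and $u+\sum_jx_j=v+d_I$, we obtain

$$Q(v+d_I)\le E-R+\sum_jq_j+2\eta R.$$

By (2), $G_R(v)\le F(u)+c+2\eta E$. Now (4) with $\Delta=2\eta E$ implies (3). □

#### 3.1.2 A Polynomial Approximation Algorithm

To choose $\tau$ and $B$ we need a rough estimate of $Z^*$.

**Proposition 3.** *In time $\tilde O(nt)$ we can find a number $L\le Z^*$ and a solution of cost at most $(nt+t+1)L$.*

*Proof.* Let $\omega$ range over zero and the set-up costs. Let $V(\omega)$ be the least variable and holding cost when exactly the set-ups of cost at most $\omega$ are open, with $V(\omega)=\infty$ if this is infeasible. Put $L=\min_\omega\max\{\omega,V(\omega)\}$. Taking for $\omega$ the largest set-up cost paid by an optimal solution gives $L\le Z^*$. The solution attaining $L$ pays at most $nt+t$ set-ups, so it has the stated cost. Since $V$ is nonincreasing, bisection on the sorted thresholds finds $L$ with $O(\log 2nt)$ evaluations.

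To evaluate $V(\omega)$, keep in each open period $i$ the cheapest units offered by open suppliers, up to $C_i$ of them. Price a unit at $p_i+c_{ji}+h_i+\dots+h_t$, which changes the objective by a constant. Serve the demands in time order, always taking the cheapest unused unit from the current or an earlier period. A unit available to one demand is available to all later ones, so an exchange argument shows that this is optimal. Handling equal units together in a heap takes time $\tilde O(nt)$. □

#### 3.1.3 The Fully Polynomial Time Approximation Scheme

**Step 1)** Compute $L$. If $L=0$, return the solution from Proposition 3.

**Step 2)** Set $\tau=L/t$, $B=4(nt+t+1)L$, and $1/\eta=\lceil4160(\lceil\log_2t\rceil+1)/\epsilon\rceil$.

**Step 3)** Compute $G=\text{Advance}(T,\{(0,0)\})$.

**Step 4)** Return a plan with final stock zero and value at most $G(0)$.

**Proposition 4.** *Under Assumptions A1 and A2, the scheme returns a solution of cost at most $(1+\epsilon)Z^*$ in time $\tilde O(\kappa t)$.*

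*Proof.* Every height is at most $\lceil\log_2t\rceil$, so the coefficient $\beta$ of the top call is at most $\epsilon/4$. For an optimal plan we have $E=0$ and $W\le2Z^*+\min\{G(0),B\}$. Since $Z^*\le B/4$, the right-hand side of (3) is at most $B$. Thus $G(0)$ is finite and $G(0)\le Z^*+\beta(2Z^*+G(0))$. This gives

$$G(0)\le\frac{1+2\beta}{1-\beta}Z^*\le(1+\epsilon)Z^*.$$

A plan of finite value has initial stock zero, so the output is feasible for LSSS.

We have $|\mathcal R|=O(\log 2nt)$, and every call returns a table of size $\tilde O(1/\eta)$. A witness is traced either through the two halves or by Claim 2, using the stored reference plan. This takes time $\tilde O(n|I|)$. Step 3 of Advance is carried out by sampling. A call therefore takes time $\tilde O(\kappa|I|)$, apart from its subcalls. The intervals at any one depth are disjoint, and the bound follows. □

### 3.2 The Scheme for Lot-sizing with Supplier Selection

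It remains to provide the two subroutines.

**Proposition 5.** *Assumptions A1 and A2 hold with $m=\lceil(\nu\eta)^{-1/2}\rceil$ and*

$$\kappa=\frac n{\eta^{4/3}}+\frac{m\nu}\eta+\frac1{m\eta^2}=O\Big(\frac n{\eta^{4/3}}+\frac{n^{3/8}}{\eta^{7/4}}\Big).$$

*Proof.* Since $\nu\eta\le1$, the last two terms of $\kappa$ are $O(\nu^{1/2}\eta^{-3/2})$. The definition of $\nu$ gives the displayed estimate.

*Assumption A1.* Start with the pairs of $F$ whose labels are at most $F(0)+R$, and process the periods in increasing order. In period $j$, apply Lemma 4 with $\bar u=C_j$ to obtain a table $A$. Sample $A(y+d_j)+h_jy$ at the levels $F(0)+k\eta R/m$, for $k=0,\dots,2m/\eta$. Discard the pairs with $y<0$.

A witness for a retained pair provides at least $y+d_j$ units. We lower its lot size and then its incoming stock until it provides exactly this amount. The new table is thus valid. A plan of value at most $F(0)+R$ loses $O(\eta)(\pi_j+R/m)$ in period $j$. Its total loss is $O(\eta)R\le R$, so it stays within the sampled range.

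*Assumption A2.* Split $I$ into $\lceil|I|/m\rceil$ blocks of at most $m$ periods. For each block $J$ and each radius $R'$ required by Lemma 3, we build a table for $\sum_{j\in J}\mathcal D_j$. During this construction the quantity of a decision is its surplus $x_j-x_j^0$. At the end we add $\sum_{j\in J}x_j^0$ to all quantities.

Start with $A=\{(0,0)\}$ and process $J$ in *decreasing* order. For period $j$, sample $A(y)+\lambda_jy$ at the multiples of $\eta R'/m$ in $[-2R',3R']$. Apply Lemma 4 to the result, with bound $\bar u_j$ and radius $R'$. Replace each output pair $(z,y)$ by

$$\big(z-\lambda_j(y-x_j^0),\ y-x_j^0\big).\tag{8}$$

These pairs form the new table $A$.

We check validity. An output pair has $y\le y'+x_j$ and $z\ge A(y')+\lambda_jy'+\pi_j$, for some $y'$ and some decision in $\mathcal D_j$. The label in (8) is then at least $A(y')+q_j$, and the quantity is at most $y'+x_j-x_j^0$, as required.

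Now consider a solution on $J$ of weight at most $R'$. Let $c^*$ and $y^*$ be the cost and surplus of its part after period $j$. We have $|c^*|\le R'$. Since $\lambda_j\le\lambda_k$ for $k>j$, we also have $\lambda_j|y^*|\le R'$.

Suppose that $A(y^*)\le c^*+e$ with $0\le e\le R'$. Then $c^*+e+\lambda_jy^*$ lies in the sampled range. Lemma 4 gives a pair with $y\ge y^*+x_j$ and

$$z\le c^*+e+\lambda_jy^*+\pi_j+O(\eta)(\pi_j+R'/m).$$

Its label after (8) is at most $c^*+q_j+e+O(\eta)(\pi_j+R'/m)$. By induction, the error over the block is $O(\eta)R'\le R'$.

The blocks take time $\tilde O(|I|(n/\eta^{4/3}+m\nu/\eta))$ in total. Since $|I|>m$, Lemma 3 combines them with $\hat F$ in additional time $\tilde O(|I|/(m\eta^2))$. In both subroutines, tracing a witness takes time $\tilde O(n)$ per period. □

With one supplier, the items of different periods can share a mesh, which gives a better bound.

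**Proposition 6.** *If $n=1$, Assumptions A1 and A2 hold with $m=1$ and $\kappa=O(\min\{\sqrt t,\eta^{-1/3}\}/\eta)$.*

*Proof.* Period $j$ is an item with fixed charge $f_j=fp_j+fs_{1j}$, unit cost $c_j=p_j+c_{1j}$, and capacity $C_j$. For Assumption A1 we argue as in Proposition 5. In place of Lemma 4 we apply Lemma 2 to this one item, with labels measured from $F(0)$.

For Assumption A2, we have $q_j(0)=\lambda_jx_j^0$ and

$$q_j(x)=q_j(0)+f_j+(c_j-\lambda_j)x\qquad(1\le x\le\bar u_j).$$

If $c_j\ge\lambda_j$, then $q_j-q_j(0)$ is the cost function of an item. Otherwise $x=\bar u_j$ is at least as good as any other positive lot, in both cost and quantity. If in addition $q_j(\bar u_j)\le q_j(0)$, we fix $x_j=\bar u_j$ and set its cost and quantity aside. If not, we use an item with fixed charge $q_j(\bar u_j)-q_j(0)$, unit cost zero, and capacity $\bar u_j$. Any use of this item is carried out as the lot $\bar u_j$.

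In each case we have subtracted $\min q_j$ from the costs. If $\sum_j\min q_j\ge-R$, a solution of weight at most $R$ is matched or improved by one whose shifted cost is at most $2R$. We apply Proposition 1 with radius $2R$ and restore the constants. □

*Proof of Theorem 1.* We have $1/\eta=\tilde O(1/\epsilon)$. Propositions 4 and 5 give part (a). Propositions 4 and 6 give part (b) for $n=1$.

Suppose that production is uncapacitated and has no set-up costs. Replace period $i$ by $n$ periods, one for each supplier. The last of them has demand $d_i$ and holding cost $h_i$, and the others have neither. This is an equivalent instance with one supplier and $nt$ periods, which gives the rest of part (b).

Finally, labels are repeatedly resampled on grids whose denominators are polynomial in $nt/\epsilon$. All numbers therefore have $O(\log(ntU/\epsilon))$ bits, where $U\ge2$ bounds the data. □

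**Remark.** The convolutions in Lemma 3 were computed naively. Suppose that $(\max,+)$-convolutions of length $k$, with entries of this size, can be computed together with maximizing indices in time $\tilde O(k^\rho)$, where $1\le\rho\le2$. Using sets of $\eta^{-2(\rho-1)/3}$ items in Proposition 1 then gives time $\tilde O(nt/\epsilon^{(2+\rho)/3})$ in part (b). For subquadratic convolution see Alman and Vassilevska Williams (2026). We do not claim that our exponents are optimal, and we leave open whether time $\tilde O(nt/\epsilon)$ is possible.
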